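# The Approximation Threshold of Minimax Variance Design for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax kriging asks for the $n$ inputs that make the largest posterior variance of a Gaussian process (GP) as small as possible. We determine how well this can be done in polynomial time for an arbitrary kernel, with no submodularity assumption. Suppose an algorithm may use $\lambda n$ inputs, $\lambda>1$, and is compared with the best $n$ inputs. Put $c=\lambda/(\lambda-1)$. Without noise, the approximation threshold is exactly $c^2$: every larger ratio is achievable and every smaller ratio is NP-hard. At every noise level, the threshold lies between $c^2$ and $c^2+c-1$. With no extra inputs, ratio $O(n^2)$ is achievable and $n^{2-\varepsilon}$ is NP-hard. The same reduction shows that column subset selection is NP-hard to approximate within $n^{1-\varepsilon}$ in squared Frobenius norm.

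## 1 Introduction

GPs serve as surrogates for simulators, as models of spatial fields, and as priors on value functions. Observations are expensive in all of these uses, so the inputs must be chosen with care. When predictions have to be reliable everywhere, the classical criterion is the largest posterior variance (Sacks et al., 1989). Minimizing it is called minimax kriging, or Bayesian G-optimal design.

Two families of algorithms have guarantees for this problem. The first treats variance reduction as a submodular function, which it is not for general kernels. The second rounds a convex relaxation, and needs a budget large compared with the dimension or effective dimension of the model. A GP with little noise may satisfy neither condition. What can be guaranteed for every kernel, and what is the price in extra observations?

A related design question appears in Fan, Chen and Wang (2018), who studied which demonstrations help a GP-based learning agent. They score a training set by its posterior variance averaged over a test distribution. They expand this score in eigenfunctions and use Cauchy–Schwarz to limit how much of each mode a competing training set can explain. Their conclusion is that the training and test distributions should agree.

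That conclusion is asymptotic, and we do not use it as a theorem. Our Theorem 1 can be read as making the two distributions agree exactly, by taking the test distribution to be uniform on the current design together with its worst-predicted point. An eigenfunction expansion resembling theirs then gives a finite-sample inequality against every competing design. Its equality case supplies the gadget for matching hardness results.

Our contributions are as follows.

- We prove that beating the ratio $(\lambda/(\lambda-1))^2$ with $\lambda n$ inputs is NP-hard for every $\lambda>1$. This is the exact threshold without noise.
- We prove that an exchange algorithm comes within a factor $5/4$ of this bound at every noise level. For example, $2n$ inputs give ratio $5+\varepsilon$ for every kernel.
- We show that the optimal exponent of $n$ is $2$ when no extra inputs are allowed.
- We show that it is $1$ for the noise-free average variance, which is column subset selection.

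## 2 Related Work

The closest algorithmic work is Saturate (Krause et al., 2008), for which minimax kriging is a main application. It matches the optimal value using logarithmically more observations, provided variance reduction is submodular. Das and Kempe (2008) give a sufficient condition for this. Bian et al. (2017), Chamon and Ribeiro (2017) and Mussmann (2026) drop submodularity, but they study average variance and their ratios depend on the instance. Ahadi and Paynabar (2026) optimize the maximum variance by integer programming, for categorical inputs.

Rounding methods achieve ratio $1+\varepsilon$ when the budget is large compared with the dimension (Allen-Zhu et al., 2021) or, for averaged criteria, the effective dimension (Dereziński et al., 2020). They do not cover smaller budgets.

Without noise, the problem is to choose vectors whose span is close to all the others. Binev et al. (2011) showed that $n$ vectors can come within a factor $n+1$ of the Kolmogorov width. An oversampled version is, to our knowledge, due to Wojtaszczyk (2015). We therefore claim no novelty for the noise-free case of Theorem 1. The exchange procedure is also classical (Fedorov, 1972; Mitchell, 1974). What is new on the algorithmic side is a guarantee that is uniform in the noise level.

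As for hardness, the lower bound of Krause et al. concerns general submodular objectives. Hardness of sparse regression (Foster et al., 2015) concerns a target that cannot be observed, whereas here every test point can be. Column subset selection is NP-complete (Shitov, 2021) and has no approximation scheme under the Unique Games Conjecture (Çivril, 2014). We know of no earlier tight inapproximability result for it or for minimax kriging. Our reduction borrows the encoding of Label Cover by linear dependencies from Arora et al. (1997), and agreement soundness from Feige (1998) and Moshkovitz (2015).

## 3 Theoretical Analysis

We first bound the variance when the test distribution is the training set itself. We then prove hardness for exact and for enlarged budgets, and combine the results.

### 3.1 Expected variance on the training distribution

The input is a finite pool of $N$ points, a rational positive semidefinite kernel matrix $K$, a rational noise variance $s\ge0$, and a budget $n$ written in unary. Write $K(x,x')=\langle\phi(x),\phi(x')\rangle$. A *design* $X$ is a list of pool points. Replicates are allowed and have independent noise. The posterior variance is

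$$
\begin{aligned}
\sigma_X^2(x)&=K(x,x)-K(x,X)[K(X,X)+sI]^{+}K(X,x)\\
&=\min_a\Big\{\big\|\phi(x)-\textstyle\sum_i a_i\phi(x_i)\big\|^2+s\|a\|^2\Big\}.
\end{aligned}\tag{1}
$$

Define

$$G(X)=\max_x\sigma_X^2(x),\qquad \mathrm{OPT}_n=\min_{|X|\le n}G(X).$$

A *$(\lambda,\rho)$-approximation* is an algorithm that always returns $X$ with $|X|\le\lambda n$ and $G(X)\le\rho\,\mathrm{OPT}_n$.

For a list $Z=(z_1,\dots,z_M)$, let $v_i=\sigma^2_{Z\setminus i}(z_i)$ be the variance at $z_i$ when entry $i$ is left out.

**Theorem 1.** *Let $M>n$, $c=M/(M-n)$ and $\tau=\mathrm{OPT}_n$. Every list $Z$ of $M$ pool points satisfies*

$$\min_i v_i\le c^2\tau+(c-1)\min\{s,\tau\}.$$

*Proof.* Put $v=\min_i v_i$ and $\Gamma=K(Z,Z)+sI$. If $\Gamma$ is singular, then $s=0$ and some $\phi(z_i)$ lies in the span of the others, so $v=0$. Otherwise the Schur complement formula gives $v_i+s=1/(\Gamma^{-1})_{ii}$, and hence

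$$v+s\le M/\operatorname{tr}\Gamma^{-1}.\tag{2}$$

Let $X^*$ be an optimal design, and let $\Phi_*$ be the matrix of its feature vectors. Put

$$W=\Phi_*[K(X^*,X^*)+sI]^+\Phi_*^\top,\qquad D=\operatorname{tr}W.$$

Then $0\preceq W\preceq I$, $D\le n$, and $\sigma^2_{X^*}(x)=\phi(x)^\top(I-W)\phi(x)$. Diagonalizing $K(X^*,X^*)$ shows that $sD=\sum_{x\in X^*}\sigma^2_{X^*}(x)$. Therefore

$$sD\le n\min\{s,\tau\}.\tag{3}$$

Now take the uniform distribution on $Z$ as the test distribution, and expand in its eigenbasis:

$$\sum_i\phi(z_i)\phi(z_i)^\top=\sum_{j=1}^M\mu_je_je_j^\top .$$

Here the $\mu_j$ are the eigenvalues of $K(Z,Z)$ and the $e_j$ are orthonormal. We enlarge the feature space if necessary.

The share of mode $j$ explained by $X^*$ is $w_j=e_j^\top We_j\in[0,1]$. These shares satisfy

$$\sum_jw_j\le D,\qquad \sum_j\mu_j(1-w_j)=\sum_i\sigma^2_{X^*}(z_i)\le M\tau .$$

Let $P=\sum_j(1-w_j)$, so that $P\ge M-D\ge M-n$. By Cauchy–Schwarz,

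$$P^2\le\sum_j\frac1{\mu_j+s}\cdot\sum_j(1-w_j)^2(\mu_j+s)\le\operatorname{tr}\Gamma^{-1}\cdot(M\tau+sP).$$

Substituting into (2) gives

$$v\le\frac{M^2\tau}{P^2}+\frac{s(M-P)}{P}\le c^2\tau+\frac{sD}{M-n}.$$

The claim follows from (3), since $n/(M-n)=c-1$. $\square$

So a design is nearly optimal once its worst test point is about as easy to predict as its easiest left-out training point. Section 4 finds such a design in polynomial time.

### 3.2 Hardness of approximation

We specify each pool point by its feature vector, and use two consequences of (1). First, if a nonzero vector $\psi$ is orthogonal to every selected point, then at every noise level

$$\sigma_X^2(x)\ge\langle\psi,\phi(x)\rangle^2/\|\psi\|^2.\tag{4}$$

Second, multiplying $K$ by a positive factor has the same effect on variance ratios as dividing $s$ by that factor.

Both reductions use the following *block*. Let $H$ be a Hadamard matrix of order $M$, a power of two. Fix $1\le L<M$ and $A\ge1$. The block has orthonormal coordinates $t_1,\dots,t_M$, of which the first $L$ are its *signal coordinates*. Its *test points* $u_i$ and dual vectors $\psi_i$ are

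$$u_i=A\sum_{l\le L}H_{il}t_l+\sum_{l>L}H_{il}t_l,\qquad \psi_i=\frac1A\sum_{l\le L}H_{il}t_l+\sum_{l>L}H_{il}t_l .$$

They satisfy

$$\langle\psi_i,u_{i'}\rangle=M\,\mathbf 1\{i=i'\},\qquad\|\psi_i\|^2=M-L+L/A^2.\tag{5}$$

Knowing the signal coordinates leaves variance $M-L$ at each test point. Observing all test points but one leaves variance close to $M^2/(M-L)$ at the missing point, when $A$ is large. The ratio is $(M/(M-L))^2$, the equality case of Theorem 1. The reductions offer a cheap way to observe the signal coordinates, which is available only if an NP-hard problem has a solution.

#### 3.2.1 Exact budget

**Theorem 2.** *Fix $s\ge0$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(1,n^{2-\varepsilon})$-approximation.*

*Proof.* We reduce from Vertex Cover (Karp, 1972). Take a graph with $B$ edges and no isolated vertices, and a bound $1\le k\le B$. Let $M$ be the least power of two with $(M/2)^\varepsilon>4(B+2)^4$. Set

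$$Q=k+1,\qquad L=M-Q,\qquad A=2BM,\qquad n=BL+k .$$

Then $M/2\le n\le BM$, and $M$ is polynomial in $B$.

Give each edge $e$ its own block, with coordinates $t_{e,l}$ and test points $u_{e,i}$. Give each vertex $v$ a further orthonormal coordinate $z_v$. The pool consists of all test points, all $z_v$, and all points $t_{e,l}+z_v$ with $v\in e$ and $l\le L$. We say that $u_{e,i}$ and $t_{e,l}+z_v$ *belong to* $e$. By multiplying $K$ by a polynomial factor, we may assume $sA^2(L+L^2)\le1$.

*Suppose there is a cover of size at most $k$.* Select $z_v$ for each $v$ in the cover. For each edge $e$, choose a covering endpoint $v$ and select the $L$ points $t_{e,l}+z_v$. This uses at most $n$ points.

The signal part of each test point is a combination of selected points, with squared coefficient norm at most $A^2(L+L^2)$. By (1), its variance is at most $Q+1$. All other points have prior variance at most $2$. Hence $\mathrm{OPT}_n\le Q+1$.

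*Suppose there is no such cover.* Let $|X|\le n$. Let $V'$ be the set of vertices $v$ for which some point $t_{e,l}+z_v$ is selected. For any vector $\chi$ in the signal space of $e$, orthogonality of the columns of $H$ gives

$$\frac1M\sum_i\langle\chi,u_{e,i}\rangle^2=A^2\|\chi\|^2.\tag{6}$$

There are three cases.

1. Suppose $|V'|>k$. The signal coordinates together with $\{z_v:v\in V'\}$ span a space of dimension greater than $n$. It contains a unit vector $\psi$ orthogonal to all selected points. For $v\in V'$, the $z_v$-coordinate of $\psi$ is the negative of some $t_{e,l}$-coordinate with $v\in e$. Each pair $(e,l)$ serves at most two vertices. So the signal part of $\psi$ has squared norm at least $1/3$, and some edge carries at least $1/(3B)$. By (4) and (6), $G(X)\ge A^2/(3B)\ge M^2$.

2. Suppose fewer than $L$ selected points belong to some edge $e$. Then a unit vector in the signal space of $e$ is orthogonal to all selected points. By (4) and (6), $G(X)\ge A^2\ge M^2$.

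3. Otherwise, at most $n-(B-1)L=L+k<M$ selected points belong to any one edge. Since $|V'|\le k$, some edge $e$ has no endpoint in $V'$. The only selected points belonging to $e$ are then test points, and some $u_{e,i}$ is missing. Its dual vector is orthogonal to all selected points. By (4) and (5), $G(X)\ge M^2/(Q+1)$.

Thus every design of at most $n$ points has $G(X)\ge M^2/(Q+1)$. The gap between the two situations is at least

$$\frac{M^2}{(Q+1)^2}\ge\frac{n^2}{(B+2)^4}>n^{2-\varepsilon}.$$

Since $G(X)$ is computable in polynomial time, the approximation would decide Vertex Cover. $\square$

#### 3.2.2 Enlarged budget

With extra inputs, a design can afford to buy a vertex for every edge. We need a construction in which observing the signal is nearly free in one situation and unaffordable in the other.

**Theorem 3.** *Fix $s\ge0$, $\lambda>1$ and $1\le\rho<(\lambda/(\lambda-1))^2$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(\lambda,\rho)$-approximation. This holds even when the entries of $K$ come from a finite set depending only on $s,\lambda,\rho$.*

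*Proof.* A Label Cover instance is a biregular bipartite graph with label sets $\Sigma$ on the left and $\Sigma'$ on the right, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(j,v)$ if $\pi_e$ sends the label of $j$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

**Lemma 1** (Label Cover; Arora et al., 1998; Raz, 1998; regular form in Feige, 1998). *For every $\gamma>0$, it is NP-hard to distinguish value $1$ from value at most $\gamma$, on instances whose two degrees and label set sizes are constants depending only on $\gamma$.*

**Parameters.** Choose dyadic rationals $\theta,\eta>0$ such that

$$(1-\theta)^{-2}>\rho,\qquad\beta:=1-\lambda(\theta+2\eta)>0.$$

This is possible by taking $\theta$ just below $1/\lambda$ and $\eta$ small. Put

$$\Delta=\Big\lceil\frac8{\beta\eta}\Big\rceil,\qquad\ell=\Big\lceil\frac{4\Delta}{\beta\eta}\Big\rceil,\qquad\gamma=\frac{\beta}{4\Delta^2\ell^2}.$$

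Take an instance from Lemma 1 with $B$ left vertices.

A *junction* is a tuple $(v,e_1,\dots,e_\Delta)$, where $v$ is a right vertex and the $e_i$ are edges at $v$, not necessarily distinct. It has $\Delta$ *slots*. Slot $i$ is owned by the left endpoint of $e_i$ and carries the map $\pi_{e_i}$. By regularity, every left vertex owns the same constant number $R_0$ of slots.

Choose a power of two $M$ such that $L=\theta M$ and $q=\eta M$ are integers and $q\Delta\ge R_0$. Take $\lfloor q\Delta/R_0\rfloor$ copies of each junction. Each left vertex then owns $R$ slots, where $q\Delta/2\le R\le q\Delta$. Consequently,

$$\#\{\text{junctions}\}=BR/\Delta\le Bq,\qquad M\le\beta R/4.\tag{7}$$

Number the slots of $j$ by $r=1,\dots,R$. Write $J(j,r)$ for the junction of slot $r$ and $\pi_{j,r}$ for its map.

**The pool.** Give each left vertex $j$ a block with parameters $M,L,A$, where the constant $A$ is chosen below. Add two kinds of orthonormal coordinates:

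- $z_{J,a}$, for each junction $J$ and each $a\in\Sigma'$;
- $y_{j,\alpha,b}$, for each left vertex $j$, each $\alpha\in\Sigma$ and each $b\le q$.

Let $C$ be the Cauchy matrix with entries $1/(i+i')$, with rows enumerated by $\Sigma\times\{1,\dots,L\}$ and with $R+q$ columns. Every square submatrix of $C$ is nonsingular. For $l\le L$ define

$$d_{j,\alpha,l}=t_{j,l}+\sum_{r=1}^RC_{(\alpha,l),r}\,z_{J(j,r),\pi_{j,r}(\alpha)}+\sum_{b=1}^qC_{(\alpha,l),R+b}\,y_{j,\alpha,b}.$$

The pool consists of all test points and all vectors $d,z,y$. The latter are multiplied by $1/(1+R+q)$, so that their prior variances are at most $1$. We suppress this factor, which does not affect spans or orthogonality.

The *group* $(j,\alpha)$ consists of the $L$ points $d_{j,\alpha,l}$ and the $q$ points $y_{j,\alpha,b}$. The budget is $n=B(L+2q)$, so that $\lambda n=(1-\beta)BM$.

**Value one.** Take a labeling that satisfies every edge. For each $j$, select the whole group given by its label. For each junction $J$, select $z_{J,a}$, where $a$ is the label of its right vertex. By (7), this uses at most $n$ points.

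Each signal coordinate is a combination of boundedly many selected points with bounded coefficients. By (1),

$$\mathrm{OPT}_n\le M-L+C_1s,\tag{8}$$

where $C_1$ may depend on $A$ but not on $B$.

**Value at most $\gamma$.** Let $|X|\le(1-\beta)BM$. We count each selected point once. Let $k_j$ be the number of selected points in groups of $j$.

Call a group *active* if more than $q$ of its points are selected. Let $\Lambda_j$ be the set of $\alpha$ for which $(j,\alpha)$ is active. The *list* of slot $r$ of $j$ is $\pi_{j,r}(\Lambda_j)$. A junction is *clean* if the lists of its slots are pairwise disjoint.

**Lemma 2** (Few collisions). *At most a $\beta/2$ fraction of the junctions are not clean.*

To prove this, call $j$ *heavy* if $|\Lambda_j|>\ell$. A heavy vertex has $k_j>\ell q$, so at most a fraction $M/(\ell q)=1/(\ell\eta)$ of left vertices are heavy. A uniformly random junction therefore has a slot with a heavy owner with probability at most $\Delta/(\ell\eta)\le\beta/4$.

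Next choose a uniform right vertex $v$ and two independent uniform edges $e=(j,v)$ and $e'=(j',v)$. Let $p$ be the probability that $j$ and $j'$ are not heavy and $\pi_e(\Lambda_j)$ meets $\pi_{e'}(\Lambda_{j'})$.

Consider the following random labeling. Each left vertex takes a uniform element of its set $\Lambda_j$. Each right vertex picks a uniform incident edge $e'=(j',v)$, and takes the image under $\pi_{e'}$ of a fresh uniform element of $\Lambda_{j'}$. When a set is empty, an arbitrary label is used. In expectation, this satisfies at least a $p/\ell^2$ fraction of the edges, so $p\le\ell^2\gamma$. A union bound over pairs of slots contributes at most $\Delta^2\ell^2\gamma=\beta/4$. This proves Lemma 2.

Call a slot *good* if its junction $J$ is clean and no point $z_{J,a}$ with $a$ in the slot's list is selected. Let $b_j$ be the number of slots of $j$ that are not good. In a clean junction, each selected $z$-point spoils at most one slot. The $z$-points lie in no group. Lemma 2 and (7) therefore give

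$$\sum_j(b_j+k_j)\le\frac\beta2BR+|X|\le\frac{3\beta}4BR .$$

At least $\beta B$ blocks have an unselected test point. Hence one of these blocks, say $j$, has $b_j+k_j<R$. It has an unselected test point $u_{j,i}$ and at least $k_j$ good slots.

**Lemma 3** (Repairing the dual vector). *There is a vector $g$, supported on the $z$- and $y$-coordinates, such that $\psi_{j,i}+g$ is orthogonal to every selected point. Moreover, $\|g\|\le C_2/A$, where $C_2$ does not depend on $A$, $B$ or $X$.*

By (5), the selected test points impose no condition on $g$. We construct its $z$-part first.

For each good slot $r$ of $j$, introduce an unknown $\xi_r$. Put this value on every coordinate $z_{J(j,r),a}$ with $a$ in the list of $r$. Put zero on all other $z$-coordinates, and on the $y$-coordinates of active groups.

Because these junctions are clean, each coordinate receiving an unknown belongs to the list of exactly one slot. So the assignment is well defined, and $\psi_{j,i}+g$ is orthogonal to all active groups of other blocks. It is orthogonal to all selected $z$-points by the definition of a good slot. For a selected $d_{j,\alpha,l}$ with $\alpha\in\Lambda_j$, orthogonality reads

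$$\frac{H_{il}}A+\sum_{r\text{ good}}C_{(\alpha,l),r}\,\xi_r=0 .$$

There are at most $k_j$ such equations and at least $k_j$ unknowns. The coefficient matrix is a submatrix of $C$, so it has full row rank and the system is solvable.

It remains to treat inactive groups. Suppose such a group has $k'$ selected $d$-points and $k''$ selected $y$-points, so that $k'+k''\le q$. Put zero on its selected $y$-coordinates. On the other $q-k''$ coordinates, the selected $d$-points form a submatrix of $C$ with full row rank $k'$. We can therefore choose these coordinates to cancel the $k'$ inner products. No point outside the group uses them, so all other conditions are preserved.

Take the minimum-norm solution of each system. All coefficient matrices come from the finitely many submatrices of $C$, and all right-hand sides are $O(1/A)$. At most $R|\Sigma'|$ of the $z$-coordinates are nonzero. A group needs a nonzero correction only if its block is $j$ or shares a junction with $j$, and there are at most $(1+R\Delta)|\Sigma|$ such groups. Hence $\|g\|\le C_2/A$, which proves Lemma 3.

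By (4), (5) and Lemma 3,

$$G(X)\ge\frac{M^2}{M-L+(L+C_2^2)/A^2}.\tag{9}$$

First choose the integer $A$ large. Then multiply $K$ by a large constant, which makes the term $C_1s$ in (8) as small as we wish. The ratio of (9) to (8) approaches $M^2/(M-L)^2=(1-\theta)^{-2}>\rho$. A $(\lambda,\rho)$-approximation would thus distinguish the two cases of Lemma 1.

All parameters except $B$ are constants. So the reduction runs in polynomial time, and the kernel entries come from a fixed finite set. $\square$

### 3.3 The threshold

Let $\rho_s(\lambda)$ be the infimum of the ratios $\rho$ for which a polynomial-time $(\lambda,\rho)$-approximation exists at noise variance $s$.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\lambda>1$ and $c=\lambda/(\lambda-1)$. Then*

$$\rho_0(\lambda)=c^2,\qquad c^2\le\rho_s(\lambda)\le c^2+c-1\le\tfrac54c^2\quad(s>0).$$

*Proof.* The lower bounds are Theorem 3. For the upper bounds, apply Theorem 4 below with $m=\lfloor\lambda n\rfloor$. Since $m+1>\lambda n$, we have $(m+1)/(m+1-n)<c$. $\square$

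In particular, an oversampling factor $\Theta(1/\varepsilon)$ is necessary and sufficient for ratio $1+\varepsilon$, at every noise level.

## 4 Gaussian Process Design by Exchange

### 4.1 The algorithm

The algorithm adds the point that is hardest to predict and removes the point that is easiest to predict from the rest. It stops when the two variances nearly agree.

**Algorithm 1** (Leave-one-out exchange). *Input:* $K$, $s$, a size $m$, and $\varepsilon\in(0,1]$.

1. Start with $X$ empty. Append a maximizer of $\sigma_X^2$ until $|X|=m$. If $G(X)=0$ at any time, return $X$.
2. Let $x$ maximize $\sigma_X^2$, and put $Z=(X,x)$.
3. Let $i$ minimize $v_i=\sigma^2_{Z\setminus i}(z_i)$.
4. If $G(X)\le(1+\varepsilon)v_i$, return $X$.
5. Set $X\leftarrow Z\setminus i$ and go to step 2.

**Theorem 4.** *Algorithm 1 makes $O(\varepsilon^{-1}m^2\log(m+1))$ exchanges. For every $n\le m$, with $c=(m+1)/(m+1-n)$, its output satisfies*

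$$G(X)\le(1+\varepsilon)\Big(c^2\,\mathrm{OPT}_n+(c-1)\min\{s,\mathrm{OPT}_n\}\Big).$$

*Proof.* The variance bound follows from the stopping rule and Theorem 1.

For the running time, let $F(X)=\det(K(X,X)+sI)$ and $\kappa=\max_xK(x,x)$. If the algorithm reaches step 2, then $F(X)>0$. Expanding $F(Z)$ in two ways shows that an exchange multiplies $F$ by

$$\frac{G(X)+s}{v_i+s}\ge1+\frac\varepsilon2\cdot\frac{G(X)}{G(X)+s}.$$

For $s>0$, apply (1) at a point of prior variance $\kappa$, and write $t=\|a\|_1$. This gives

$$G(X)\ge\min_{t\ge0}\{\kappa(1-t)_+^2+st^2/m\}=\frac{\kappa s}{s+m\kappa}.$$

Hence, for every $s\ge0$, an exchange multiplies $F$ by at least

$$1+\frac{\varepsilon\kappa}{2(s+(m+1)\kappa)}.$$

If $\kappa<s$, then $s^m\le F\le(s+\kappa)^m$. So $\log F$ can grow by at most $m\kappa/s$ in total, and there are $O(m^2/\varepsilon)$ exchanges.

If $\kappa\ge s$, we use a result of Çivril and Magdon-Ismail (2009). Choosing $m$ vectors greedily, each farthest from the span of the previous ones, gives at least $1/m!$ times the largest possible volume. Apply this to $m$ copies of each $\phi(x)$, each augmented by its own orthogonal coordinate of length $\sqrt s$. The greedy rule is then step 1, and the squared volume is $F$. So $\log F$ can grow by at most $2\log m!$, while each exchange adds $\Omega(\varepsilon/m)$. The stated bound follows. $\square$

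Each exchange takes $O(Nm^2+m^3)$ arithmetic operations on rationals of polynomial length. Taking $m=n$ gives ratio $O(n^2)$, which matches the exponent in Theorem 2.

### 4.2 Pretraining and replicates

If data are already available, such as demonstrations, replace $K$ by the posterior kernel. Theorem 4 then compares the new inputs with the best $n$ additional inputs.

If replicates are forbidden, also stop whenever $G(X)\le s$. A point already in $X$ has variance at most $s$, so no point is ever repeated. The output then satisfies the larger of $s$ and the bound in Theorem 4. For $s=0$ nothing changes. Theorems 2 and 3 hold with or without replicates.

## 5 Gaussian Processes and Column Subset Selection

We return to the criterion of Fan, Chen and Wang, the expected variance under a test distribution. For the uniform distribution it is

$$I(X)=\frac1N\sum_x\sigma_X^2(x).$$

When $s=0$, $N\,I(X)$ is the squared Frobenius error of projecting the matrix with columns $\phi(x)$ onto the span of the selected columns. Deshpande and Rademacher (2010) achieve ratio $n+1$ for this problem in deterministic polynomial time. Their exponent is optimal.

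**Corollary 2.** *Fix $s\ge0$ and $\varepsilon\in(0,1)$. It is NP-hard to approximate $\min_{|X|\le n}I(X)$ within $n^{1-\varepsilon}$. In particular, this holds for selecting $n$ columns of an integer matrix under squared Frobenius error.*

*Proof.* Use the pool from Theorem 2, which has integer feature vectors and $N\le4BM$. If a cover exists, some design has $I(X)\le G(X)\le Q+1$. Otherwise every design has

$$I(X)\ge\frac{G(X)}N\ge\frac{M}{4B(Q+1)}.$$

The gap is at least $n/(4(B+2)^4)>n^{1-\varepsilon}$. $\square$

## 6 Examples

We report no experiments, but two cases can be computed exactly.

First, take $N$ independent points of unit variance, with $s=0$ and $m=N$. Drawing the inputs independently from the uniform test distribution leaves expected average variance $(1-1/N)^N$. Algorithm 1 leaves zero. At finite sample size, the way in which the training and test distributions are matched therefore matters.

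Second, take one block with $M=4$, $L=2$, $A=10$ and $s=0$, and add $t_1$ and $t_2$ to the pool. Selecting these two points shows $\mathrm{OPT}_2\le2$. With $m=3$, Algorithm 1 selects three test points and stops, with $G(X)=16/2.02\approx7.92$. The ratio is at least $3.96$, against the bound $c^2=4$. Here the better design is easy to see. Theorem 3 shows that it can be hidden from every polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$.

## 7 Conclusions

Using the training set as its own test distribution gives a guarantee for minimax GP design under every kernel and noise level. The equality case of that guarantee yields matching hardness. Without noise, the approximation threshold with $\lambda n$ inputs is exactly $(\lambda/(\lambda-1))^2$, and with $n$ inputs the optimal exponent is $2$.

With noise, a factor of at most $5/4$ remains between our bounds, and the multiplicative guarantee uses replicates when the optimum is below the noise level. Our hard kernels have unequal prior variances, so stationary kernels may admit better ratios.
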